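# A Critical Conflict Angle Separating Stable Compromise from Universal Dynamics in Collective Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study damped second-order networks in which agents align their headings, on a circle or a sphere of any dimension, while informed agents pull toward conflicting directions. For every smooth attractive alignment law whose first critical point is a peak, we prove that one critical angle divides the conflicts below $\pi$ into two regimes. Below this angle, every network in which information can reach all agents has a unique compromise in the cap containing the preferences. Under a local damping bound, that compromise attracts every group starting at rest in the cap. Above the same angle, suitable nonreciprocal networks approximate arbitrary flows on attracting invariant manifolds, however strong the damping is required to be. For planar single-peaked laws whose slope is log-concave up to the peak, the critical angle equals that of one individual between two leaders. For the sine law it equals $\pi$, so the bottleneck fold recently proposed for conflicts below $\pi$ cannot occur on any network.

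## I. Introduction

A group whose leaders disagree slightly tends to average their directions. Beyond a critical disagreement it may abandon the average and choose. This transition appears in simulations and in homing pigeons [1,2], and it has been analyzed in models with a few homogeneous subgroups [3,4].

Colombo, Eyrea Irazú, Schaposnik and Unwin [5] asked how it changes on a structured network whose uninformed members supply damping. For sinusoidal alignment, they prove local stability of compromise at sufficiently small conflict. They also derive a bottleneck fold, under the hypothesis that a reduced two-module system folds at a conflict below $\pi$. This leaves a basic question: how much conflict can *every* network tolerate, and what becomes possible beyond that amount?

The difficulty is that attraction weakens at large angles, so linearized couplings have both signs. Synchronization within a half circle is known in the absence of conflicting leaders [6]. Contraction estimates are available when neighboring phases stay in the increasing range of the coupling [7]. For a related opinion model with zealots, Brooks, Chodrow and Porter [8] obtain uniqueness and stability for sufficiently weak nonlinearity, and analyze particular graph families.

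We answer the question with three results, for the class of laws specified in Section II. First, a linear inequality involving only the law defines an angle $\Delta_c$. Below it, all rooted and sufficiently damped networks contract within the cap containing the preferences. Second, at every conflict between $\Delta_c$ and $\pi$, nonreciprocal networks can approximate arbitrary dynamics, so there is no intermediate range of conflicts. Third, we compute $\Delta_c$ for the sine law and for a broad class of planar laws.

Several tools are borrowed. We use Finsler contraction [9], and we build a norm from worst-case responses in the spirit of Rota and Strang [10]. The weight used for the sine law is familiar from harmonic maps into hemispheres [11,12]. The approximation argument adapts ideas from neural networks [13,14]. The step joining the two regimes shows that, when no contraction gauge exists, uninformed agents can be wired into a stable amplifier.

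## II. Model and contraction structure

### A. Structure

Agent $i$ has a heading $x_i$ on the unit sphere $\mathbb S^n$, $n\ge1$. An agent at $x$ is attracted toward $y$ by
$$F(x,y)=w(x\cdot y)\,P_xy,\qquad P_xy=y-(x\cdot y)x,$$
where $w$ is smooth and positive on $[-1,1]$, with $w(1)=1$. At angular distance $\rho$ the force has size $f(\rho)=w(\cos\rho)\sin\rho$.

Let $\delta_0\in(0,\pi)$ be the first zero of $f'$. **Throughout, we assume that $f'<0$ immediately to the right of $\delta_0$.** We write $g=f'/f$.

The dynamics are
$$\nabla_t\dot x_i+\gamma_i\dot x_i=\sum_j a_{ij}F(x_i,x_j)+\alpha_iF(x_i,\phi_i).\tag{1}$$
Here $\nabla_t$ is the covariant derivative, $\gamma_i>0$ is the damping, and $\alpha_i\ge0$ is the strength of the preference for $\phi_i$. Uninformed agents have $\alpha_i=0$. The heading dynamics of [5] are the case $n=1$, $w\equiv1$, with symmetric weights.

### B. Network

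The weights $a_{ij}\ge0$ need not be symmetric. Agent $i$ *listens to* $j$ if $a_{ij}>0$. A network is *rooted* if every agent is informed or has a chain of such links to an informed agent. It is *reciprocal* if $a_{ij}=a_{ji}$. We put $d_i=\alpha_i+\sum_ja_{ij}$.

Let $B_\ell$ be the closed cap of radius $\ell<\pi/2$ about a point $o$. *Conflict $\Delta$* means that all preferences lie in $B_{\Delta/2}$. For two planar options, one may take $\Delta$ to be their angular separation.

### C. Gauges and the critical angle

For a vector field $V$ and a function $h(x,p)$ of a heading and a covector, set
$$\mathcal D_Vh=h_xV-p\,(\partial_xV)\,h_p .$$
This is the derivative of $h$ along the cotangent lift of $V$, and it does not depend on the chart. Define
$$K=\mathcal D_{F(\cdot,y)}h(x,p),\qquad J=h\big(y,p\,\partial_yF(x,y)\big),\qquad S=K-J.$$

A *gauge* on $B_\ell$ is a function $h$ that is even and homogeneous of degree one in $p$, is smooth and positive for $p\ne0$, and has $S\ge0$ for all $x,y\in B_\ell$ and all $p$. For $n=1$ we have $h=\psi(x)|p|$, and the condition reads
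$$|f'(y-x)|\,\psi(y)\le f'(y-x)\,\psi(x)+f(y-x)\,\psi'(x).\tag{2}$$

The **critical angle** is
$$\Delta_c=\Delta_c(f,n)=2\sup\{\ell<\pi/2:\ B_\ell\text{ carries a gauge}\}.$$
It is positive, as shown in the Supplementary Information (SI), which contains all proofs.

## III. Main results

### A. Stable compromise below the critical angle

Put $v_i=2\dot x_i/\gamma_i$ and define the look-ahead heading $y_i=(x_i+v_i)/|x_i+v_i|$. A state is *$\varepsilon$-admissible* if $|v_i|\le\varepsilon$ and $x_i,y_i\in B_{\Delta/2}$ for all $i$. Every state at rest in the cap is admissible.

**Theorem 1 (Compromise on every network).** *Let $\Delta<\Delta_c$. There are constants $C,\varepsilon>0$, depending only on $f,n,\Delta$, such that the following holds for every rooted network with conflict $\Delta$.*

*(a) Suppose that $\gamma_i^2\ge Cd_i$ for all $i$. Then $\varepsilon$-admissibility is preserved, and any two admissible solutions approach each other exponentially. The preferences may vary continuously in time within the cap.*

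*(b) For constant preferences there is exactly one equilibrium with all headings in the cap, and it is nondegenerate. Under the bound in (a), it is exponentially stable and attracts every admissible solution. In a reciprocal network it is locally exponentially stable for all positive dampings.*

The damping condition is local to each agent. Its constant does not depend on the size or topology of the network.

### B. Universal dynamics above the critical angle

**Theorem 2 (Universality).** *Let $\Delta_c<\Delta<\pi$, $k\ge1$ and $\eta>0$. Let $X$ be a smooth vector field on the closed unit ball of $\mathbb R^{nk}$, pointing strictly inward on the boundary. There is a rooted, nonreciprocal network with the following properties.*

1. *All $\gamma_i=1$ and all $d_i\le\eta$.*
2. *The preferences are constant and lie on the rim of $B_{\Delta/2}$. For $n=1$, two informed agents suffice.*
3. *Equation (1) has a forward-invariant, normally attracting manifold on which all headings lie in $B_{\Delta/2}$. The rescaled normal coordinates of $k$ uninformed agents identify this manifold with the unit ball.*
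4. *After a constant rescaling of time, the vector field on the manifold is within $\eta$ of $X$ in $C^1$.*

Thus arbitrarily many stable states, stable oscillations and hyperbolic chaotic attractors all become possible at the same angle. In particular, for $\Delta<\pi$ with $\Delta\ne\Delta_c$, a static property decides the dynamics: if no rooted network has two equilibria in the cap, then all rooted networks satisfy Theorem 1.

### C. The value of the critical angle

One individual balanced between two fixed leaders, at distances $a$ and $b$, has stiffness proportional to $g(a)+g(b)$. Its critical angle, allowing arbitrary leader weights, is
$$\Delta_1=\min\big(\pi,\ \inf\{a+b:\ a,b\in(0,\pi),\ g(a)+g(b)\le0\}\big).$$

**Theorem 3 (Explicit thresholds).** *One always has $\Delta_c\le\Delta_1$. Moreover:*

*(a) For $f=\sin$, $\Delta_c=\pi$ in every dimension.*

*(b) Let $n=1$. If $f'$ is log-concave on $[0,\delta_0)$ and $f'\le0$ on $[\delta_0,\pi]$, then $\Delta_c=\Delta_1$.*

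*(c) For $n=1$ and $f(\rho)=e^{\beta(\cos\rho-1)}\sin\rho$ with $\beta>0$,*
$$\Delta_c=2\arccos\frac{\sqrt{1+4\beta^2}-1}{2\beta}.$$

**Corollary 1 (Planar sinusoidal alignment).** *Let $n=1$ and $f=\sin$. With two options, the compromise branch of every rooted network is nondegenerate for all $0\le\Delta<\pi$. If instead a finite set of options lies in no closed half circle, networks with these options approximate arbitrary fields as in Theorem 2, with headings no longer confined to a cap.*

The reduced system of [5] is itself a two-agent network. The fold hypothesis of their Theorem 2 is therefore never satisfied.

## IV. Discussion

### A. When bottlenecks matter

Under the hypotheses of Theorem 3(b), no topology makes the compromise degenerate at a conflict below the threshold for one individual. For other laws, the two-module mechanism of [5] can lower the threshold.

To see this, choose a smooth $g$ that equals $\cot\rho$ near $0$ and $\pi$, is positive on $(0,1)$, and is negative on $(1,\pi)$. Require also
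$$g\ge1\text{ on }(0,0.9],\qquad g\ge-\tfrac34\text{ on }[1,3],\qquad g(0.1)=1,\qquad g(1.1)=-\tfrac34 .$$
This defines a law in our class with $\Delta_1\ge1.9$.

Now place two informed agents at distance $1.1$, each displaced by $0.1$ from its preference toward the other. Give them preference weights $1/f(0.1)$ and a reciprocal bridge of weight $1/f(1.1)$. They are in equilibrium, and their contrast mode has stiffness $g(0.1)+2g(1.1)<0$. Hence $\Delta_c\le1.3$.

### B. The role of dissipation

In nonreciprocal networks, a damping bound of the order in Theorem 1 is necessary. Take a directed four-cycle with weights $a$, common damping $\gamma$, and a common preference of strength $\alpha$. At consensus, one mode satisfies $\lambda^2+\gamma\lambda+\alpha+a(1-\mathrm i)=0$. It is unstable when $\gamma^2(a+\alpha)<a^2$.

Below $\Delta_c$, enough direction-free dissipation removes this instability and guarantees compromise. Between $\Delta_c$ and $\pi$, Theorem 2 shows that no lower bound on $\gamma_i^2/d_i$ can give that guarantee.

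### C. Extensions

We do not treat $\Delta=\Delta_c$. Theorem 1 does not exclude other attractors outside the cap, such as twisted states. The networks in Theorem 2 may be large, and the embedded motion is slow and of small amplitude. Quantifying these costs near $\Delta_c$, and extending Theorem 3(b) to spheres, are natural next problems.

# Supplementary Information

## A. Gauges

Write $\rho=\operatorname{dist}(x,y)$. In the directions along and across the geodesic from $x$ to $y$,
$$\partial_yF=\operatorname{diag}\big(f'(\rho),\,w(\cos\rho)\big),\qquad \nabla_xF=-\operatorname{diag}\big(f'(\rho),\,f(\rho)\cot\rho\big).\tag{3}$$
Consequently, for a unit-speed geodesic $c$ and covectors tangent to it, $J$ and $K$ are the two sides of (2), with $\psi(s)=h(c(s),\dot c(s))$. In estimates we normalize $|p|=1$.

To see that $\Delta_c>0$, take $h=(x\cdot o-\cos2\ell)|p|$ on $B_\ell$. The prefactor is positive and $O(\ell^2)$. By (3),
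$$S=w(\cos\rho)(1-\cos\rho)(x\cdot o)+O(\ell^2\rho^2),$$
which is nonnegative for small $\ell$.

**Lemma A (Strict gauges).** *If $B_L$ carries a gauge and $\ell<L$, then $B_\ell$ carries a gauge with $S\ge c\rho^2|p|$ for some $c>0$.*

*Proof.* Let $h$ be the given gauge. We first show that $K>0$ on $B_\ell$. Since $K\ge J$, by (3) we need only consider $f'(\rho)=0$ with $p$ tangent to the geodesic $c$ from $x=c(0)$ to $y$. Then $\rho\ge\delta_0$ and $K=f(\rho)\psi'(0)$.

Choose $\rho'$ slightly greater than $\delta_0$, so that $c(\rho')\in B_L$ and $f'(\rho')<0$. Inequality (2) gives
$$f(\rho')\psi'(0)\ge|f'(\rho')|\big(\psi(0)+\psi(\rho')\big)>0.$$
Thus $K>0$, and compactness gives $K/h\ge2R_0>0$.

Put $u(x)=-x\cdot o$ and $\tilde h=(M-e^{\lambda u})h$. With $R=J/h$ and $\zeta=u(y)-u(x)$, direct calculation gives
$$\tilde S=(M-e^{\lambda u(x)})S+\lambda e^{\lambda u(x)}hE,\qquad E=R\,\frac{e^{\lambda\zeta}-1}{\lambda}-du(F).$$

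Let $m=f(\rho)/\rho$, which is bounded below by some $m_0>0$. The function $u$ is uniformly geodesically convex on $B_\ell$, so $du(F)\le m(\zeta-c_0\rho^2)$ with $c_0>0$. Both $R$ and $m$ are Lipschitz and equal $1$ at $y=x$, so $|R-m|\le C_0\rho$. For $R>0$,
$$\min_{\zeta\in\mathbb R}\Big[R\frac{e^{\lambda\zeta}-1}{\lambda}-m\zeta\Big]=\frac{m-R-m\log(m/R)}{\lambda}\ge-\frac{(m-R)^2}{\lambda R}.$$
We can therefore fix $\lambda$ so large that $E\ge\frac12c_0m_0\rho^2$ wherever $R\ge R_0$.

Where $R<R_0$, we have $S\ge R_0h$, and $E$ is bounded. For large $M$, the function $\tilde h$ is positive and $\tilde S\ge c\rho^2$ in both regions. $\square$

## B. Main theorems

### Proof of Theorem 1

Fix a strict gauge $h$ on $B_{\Delta/2}$. We choose $\varepsilon$ small, depending only on $h$ and the law, and set $C=4/\varepsilon^2$. Assume the damping bound. With $\tau_i=2/\gamma_i$, we then have $W_i:=\tau_i^2d_i\le\varepsilon^2$.

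**Step 1: Invariance.** Drop the index $i$ and write the right side of (1) as $d\bar F$. Thus $\bar F$ is a convex combination of forces $F(x,z)$, where $z$ ranges over the agent's neighbors and preference.

Since $\tau\nabla_tv=-2v+W\bar F$, the bound $|v|\le\varepsilon$ is preserved for small $\varepsilon$. In $\mathbb R^{n+1}$, the vector $q=x+v$ satisfies
$$\tau\dot x=q-x,\qquad \tau\dot q=-q+(1-|v|^2)x+W\bar F .$$
For small $\varepsilon$, the last two terms form a nonnegative combination of $x$ and the points $z$. Along a given solution, these equations form a linear system with nonnegative off-diagonal coefficients. They therefore preserve the convex cone over the cap, and admissibility follows.

In the variables $x$ and $y=q/|q|$, the equations become
$$\tau\dot x=G(x,y),\qquad \tau\dot y=\text{a convex combination of the fields }V=\hat G(y,x)+WZ(y,x,z),$$
where
$$G=\frac{P_xy}{x\cdot y},\qquad \hat G(y,x)=(x\cdot y)(1-|G|^2)P_yx,\qquad Z=(x\cdot y)P_yF(x,z).$$

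**Step 2: Gauge inequalities with inertia.** Work in normal coordinates at $o$, and write $a=|y-x|=O(\varepsilon)$ and $b=|z-x|$. A superscript on $K,J,S$ indicates the pair field used in their definition.

The difference $N=G-F$ vanishes to third order on the diagonal. Hence $N$ and $\partial_xN+\partial_yN$ are $O(a^3)$, while $\partial_yN=O(a^2)$. Expanding $J$ gives
$$S^G-S^F=-p(\partial_xN+\partial_yN)h_p(x,p)+O(a^3)=O(a^3).$$
The same argument applies to $\hat G$. After decreasing $c$, we have $S^G,S^{\hat G}\ge ca^2$ and $S^F(x,p,z)\ge cb^2$.

For the three-point field $V$, regarded as a vector field in $y$, define
$$\Sigma=\mathcal D_Vh(y,p)-h(x,p\,\partial_xV)-Wh(z,p\,\partial_zZ).$$
Put $p'=p\,\partial_x\hat G=p+O(a)$. Since $\partial_xZ=-I$ at $x=y=z$,
$$p\,\partial_xV=(1-W)p'+O\big(W(a+b)\big).$$
Expand $h(x,\cdot)$ about $(1-W)p'$ and use homogeneity. This gives
$$\Sigma=S^{\hat G}+WT+O\big(W^2(a+b)^2\big),$$
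$$T=\mathcal D_Zh(y,p)-p\,(\partial_xZ)\,h_p(x,p')-h(z,p\,\partial_zZ).$$
At $y=x$, the identity $Z(x,x,z)=F(x,z)$ gives $T=S^F(x,p,z)$. We claim that
$$|T-S^F(x,p,z)|\le C_1a(a+b).$$

For $b$ bounded away from zero, this follows because $T$ is Lipschitz in $y$. For small $b$, the function $T$ is smooth. At $z=x$ we have $Z\equiv0$ in $y$ and $\partial_xZ=-\partial_zZ$. With $p''=p\,\partial_zZ=p'+O(a)$, it follows that
$$T=p''h_p(x,p')-h(x,p'')=O(a^2)\qquad(z=x).$$
Thus $\partial_yT$ vanishes at $x=y=z$ and is $O(a+b)$ nearby. This proves the claim.

Young's inequality now gives, for small $\varepsilon$,
$$\Sigma\ge ca^2+W\big(cb^2-C_1a(a+b)\big)-C_2W^2(a+b)^2\ge\tfrac c2Wb^2 .$$
Since $h(z,p\,\partial_zZ)$ is bounded below for small $b$, we also obtain
$$\Sigma+Wh(z,p\,\partial_zZ)\ge c'W,\qquad c'>0.\tag{4}$$

**Step 3: Decay of perturbations.** Let $(\delta x_i,\delta y_i)$ solve the variational equations along an admissible solution. Set
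$$r_i=\max_{p\ne0}\frac{p\,\delta x_i}{h(x_i,p)},\qquad s_i=\max_{p\ne0}\frac{p\,\delta y_i}{h(y_i,p)}.$$
At a maximizer for $r_i$, one has $\delta x_i=r_ih_p$. Therefore, for almost every time,
$$\tau_ih\,\dot r_i\le J^Gs_i-K^Gr_i\le J^G(s_i-r_i).$$
Likewise, $\tau_ih\,\dot s_i$ is at most a convex combination of the terms
$$h(x_i,p\,\partial_xV)(r_i-s_i)+W_ih(z,p\,\partial_zZ)(r_j-s_i)-\Sigma s_i .$$
Here $j$ labels the neighbor at $z$, and a preference has label $0$, with $r_0=0$.

Using $-\Sigma s_i\le\Sigma(r_j-s_i)$ and (4), we obtain
$$\dot r_i\le\kappa_i(s_i-r_i),\qquad \dot s_i\le\kappa_i'(r_i-s_i)+\sum_j\kappa_{ij}(r_j-s_i).$$
The sum runs over the links and preference of agent $i$. All coefficients lie between two positive constants that are independent of the solution.

Hence the maximum $m(t)$ of all $r_i,s_i$ is nonincreasing. For $t\ge t_0$, the deficits $\hat r_i=m(t_0)-r_i$ and $\hat s_i=m(t_0)-s_i$ are nonnegative, with $\hat r_0=m(t_0)$. For each link or preference $j$ of agent $i$, they satisfy
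$$\dot{\hat r}_i\ge c_3\hat s_i-C_3\hat r_i,\qquad \dot{\hat s}_i\ge c_3\hat r_j-C_3\hat s_i .$$
Integrate successively along chains leading to informed agents. At time $t_0+1$, every deficit is at least a fixed positive fraction of $m(t_0)$. Thus perturbations decay exponentially, uniformly over admissible solutions.

**Step 4: Conclusions.** Any two admissible states are joined by an admissible path of uniformly bounded length: slide each $y_i$ to $x_i$, move the headings at rest, and slide each $y_i$ out again. Integrating Step 3 along this path proves (a).

For constant preferences, compare a solution with its time shifts. By (a) it converges, and its limit is an equilibrium. Every equilibrium in the cap is admissible, so this equilibrium is unique. By Step 3 its linearization is exponentially stable, and in particular nonsingular. Existence, uniqueness and nondegeneracy do not depend on the damping.

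In a reciprocal network, the force is minus the gradient of a potential. Let $H$ be its Hessian at the equilibrium, and let $\Gamma$ be a damping matrix meeting the bound. If $H$ were not positive definite, $\lambda^2I+\lambda\Gamma+H$ would be singular for some $\lambda\ge0$, contradicting stability. Hence $H$ is positive definite, which gives exponential stability for all positive dampings. $\square$

### Circuits

For Theorem 2, fix $\Delta_c<\Delta<\pi$, and let $\Omega$ be the interior of $B_{\Delta/2}$.

A *circuit* consists of input headings, fixed *anchors* in $\Omega$, and finitely many uninformed followers. Each follower listens only to inputs, anchors or earlier followers. At the operating point, all headings lie in $\Omega$ and each follower is in equilibrium. We require the derivative of its force with respect to its own heading, which is symmetric by (3), to be negative definite.

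One follower is the output. By the implicit function theorem, its heading is a smooth function $\Phi$ of nearby inputs. We call $D\Phi$ the *gain*.

A follower listening equally to two points at a small distance $2a$ rests stably at their midpoint. By (3), its gain from either point is $1/2$ along the geodesic and $1/(2\cos a)$ across it. A chain of these hops, each using one anchor, carries a signal between any two points of $\Omega$. The gain of this *transport* and its inverse can be bounded uniformly on compact subsets.

**Proposition 1 (Arbitrary linear gains).** *Every linear map $(\mathbb R^n)^r\to\mathbb R^n$ is the gain of a circuit whose inputs and output operate at $o$.*

*Proof.* **Step 1: Bounded sensitivity would produce a gauge.** Define
$$h_0(x,p)=\sup\sum_j|p\,\partial_j\Phi|,$$
over circuits with any number of inputs, all at $o$, and with output at $x$.

Suppose that $h_0(o,p)$ is finite for every $p$. Transport to and from $o$ shows that $h_0(x,\cdot)$ is a norm comparable to $|p|$, uniformly on compact subsets of $\Omega$.

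A follower listening to $x$ with weight $1$ and to $y$ with small weight $t\ge0$ rests stably at
$$Y_t(x,y)=x+tF(x,y)+O(t^2),$$
with the expansion valid in $C^1$. Feed it from two circuits with disjoint inputs, and take suprema. This gives
$$h_0(Y_t,p)\ge h_0(x,p\,\partial_xY_t)+h_0(y,p\,\partial_yY_t).\tag{5}$$

Every $x'$ near $x$ equals $Y_t(x,y)$ for some $y$ at a fixed small distance from $x$ and some $t=O(|x'-x|)$. Thus (5) also shows that $h_0$ is locally Lipschitz.

Average $h_0$ over rotations of $\mathbb S^n$, using a smooth nonnegative weight supported near the identity. Rotations act locally transitively on unit covectors, so the average $h$ is smooth for $p\ne0$. It can be defined on any prescribed cap $B_\ell\subset\Omega$.

Inequality (5) is linear in $h_0$, and $Y_t$ commutes with rotations. Hence $h$ also satisfies (5). Differentiating at $t=0^+$ gives
$$h_xF\ge p\,(\partial_xF)\,h_p+h(y,p\,\partial_yF),$$
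so $h$ is a gauge. Taking $\Delta_c<2\ell<\Delta$ contradicts the definition of $\Delta_c$. Therefore $h_0(o,p)=\infty$ for some $p$.

**Step 2: All small gains occur.** Let $\mathcal G$ be the set of gains of one-input circuits from $o$ to $o$. It contains $0$ and $I$, and is closed under products. It is convex, because a follower can listen to several outputs at $o$ with arbitrary weights. We show that it contains a neighborhood of $0$.

If $n=1$, the constant $\psi$ in (2) shows that $\Delta_c\ge\delta_0$. Choose $b\in(\delta_0,\Delta)$ with $f'(b)<0$. Place a follower between a signal at distance $b$ and an anchor at a small distance $a$, with respective weights $1/f(b)$ and $1/f(a)$. It is stable because $g(a)\to\infty$ as $a\to0$. Its gain
$$\frac{g(b)}{g(a)+g(b)}\tag{6}$$
is negative. Transport from and to $o$ gives a negative element of $\mathcal G$, which suffices.

If $n\ge2$, a hop in direction $e$ followed by a hop back has gain
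$$D_e=\tfrac14\big(ee^{\mathsf T}+\sec^2\!a\,(I-ee^{\mathsf T})\big).$$
Let $\mathcal C$ be the closure of $\mathbb R_+\mathcal G$, a convex cone closed under products. Normalized powers of $D_e$ show that $\mathcal C$ contains all orthogonal projections onto hyperplanes. Their products give all orthogonal projections onto lines.

By varying $e$, one can use $D_e$ to turn a given vector through any sufficiently small angle, in any direction. Products can therefore turn it toward any direction. Hence $\mathcal C$ contains all rank-one matrices, and so all matrices. A dense convex cone in a finite-dimensional space is the whole space. Thus $\mathcal G$ is convex and absorbing, and contains a ball about $0$, say of radius $c$.

**Step 3: All gains occur.** By Step 1, for a fixed unit covector $p$ the sum $\sum_j|p\,\partial_j\Phi|$ can be arbitrarily large. Fix a unit vector $e$. Drive input $j$ from one common input, through a gain of norm $c$ that sends $e$ to a vector of length $c$ aligned with $p\,\partial_j\Phi$. The resulting gain $A$ satisfies
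$$pAe=c\sum_j|p\,\partial_j\Phi|.$$
So $\mathcal G$ is unbounded.

Multiplying such an $A$ on both sides by small rank-one gains produces any prescribed rank-one matrix. Convexity then gives every matrix. For several inputs, average the outputs of one-input circuits. $\square$

Use normal coordinates at $o$, and fix a small ball $U_0$ about $0$ on which midpoints are stable. The midpoint with an anchor at $o$ is exactly $x\mapsto x/2$.

Let $Q$ be a closed ball of inputs. A circuit *computes* $\Phi:Q\to U_0$ if it has a smooth family of operating points over $Q$ with output $\Phi$.

**Proposition 2 (Arbitrary response functions).** *There is a neighborhood $U_1$ of $0$ such that, for every closed ball $Q\subset U_1^k$, every smooth map $Q\to U_1$ is a $C^1$ limit of computed maps.*

*Proof.* **Step 1: Linear combinations.** Let $A$ be the response of a circuit with $A(0)=0$ and $DA(0)=2I$. Sternberg's theorem [15] states that a smooth local contraction with nonresonant eigenvalues is smoothly conjugate to its linear part. Applied to $A^{-1}$, it gives a local diffeomorphism $\sigma$ with
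$$\sigma(0)=0,\qquad D\sigma(0)=I,\qquad A(\sigma(x))=\sigma(2x).$$
Choose a small open ball $U$ about $0$ on which this holds, with the circuit for $A$ operating throughout $U_1=\sigma(U)\subset U_0$.

Let $\Phi=(\Phi_1,\dots,\Phi_r)$ be a list of computed maps, and let $M$ be linear with $M\Phi(Q)\subset U$. Proposition 1 gives a circuit response $\Lambda$ with $\Lambda(0)=0$ and $D\Lambda(0)=M$. Halve each signal $j$ times, apply $\Lambda$, and amplify $j$ times. For large $j$, every stage remains in its operating range, and
$$A^j\big(\Lambda(2^{-j}\Phi)\big)=\sigma\big(2^j\sigma^{-1}\Lambda(2^{-j}\Phi)\big)\longrightarrow\sigma(M\Phi)\quad\text{in }C^1(Q).$$

Let $\mathcal V$ be the closed linear span in $C^1(Q)$ of the components of computed maps. It contains the constants and the coordinates. We have proved:

$(\ast)$ If $v:Q\to U$ has components in $\mathcal V$, then $\sigma\circ v$ is a $C^1$ limit of computed maps.

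**Step 2: A nonlinear element.** We find a circuit response $\Psi:U_1\to U_0$ for which $\Psi\circ\sigma$ is not affine.

If $n=1$, operate the follower in (6) at $b=\delta_0$, with transport from and to $o$. Its gain changes sign there, so its response has a strict local extremum at $0$. It serves as $\Psi$, provided $U$ was chosen small enough.

If $n\ge2$ and $\sigma$ is not affine on $U$, take the identity. Otherwise $\sigma$ is the identity on $U$, and we take the midpoint with an anchor $z\in U\setminus\{0\}$. Its derivative at input $z$ is $I/2$. At input $0$, its transverse derivative in normal coordinates is $|z|/(2\sin|z|)\ne1/2$. It is therefore not affine.

**Step 3: Multiplication.** Some component $\chi$ of $\Psi\circ\sigma$ has a nonzero second derivative at some $z\in U$ in some direction $e$. For $\varphi\in\mathcal V$, property $(\ast)$ gives $\chi(z+t\varphi e)\in\mathcal V$ for small $t$. Taking a second difference quotient in $t$ shows that $\varphi^2\in\mathcal V$.

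Hence $\mathcal V$ is an algebra containing the polynomials, so $\mathcal V=C^1(Q)$. Apply $(\ast)$ to $\sigma^{-1}$ composed with the desired map. $\square$

### Proof of Theorem 2

**Step 1: Building the anchors.** An informed agent with no links rests stably at its preference. Any $z\in\Omega$ lies on a diameter of the cap, with endpoints $\phi,\phi'$. Place such leaders at both endpoints.

Place followers at equal small spacings $a$ from $\phi$ to $z$. Each listens to its predecessor with weight $1/f(a)$. It also listens to the leader at $\phi'$ with weight $1/f(b)$, where $b$ is their distance. The two forces balance.

By (3), the predecessor supplies stiffness asymptotic to $1/a$ in every direction. The other contribution is bounded, since $b$ stays in a compact subset of $(0,\pi)$. For small $a$, the last follower is therefore a stable anchor at $z$. When $n=1$, the same two leaders serve for all anchors.

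**Step 2: Closing the loop.** Rescale $X$ to a small ball, and extend it smoothly to a slightly larger closed ball $Q\subset U_1^k$. Since $\partial_yF(x,x)=I$, for small $\mu>0$ there are smooth maps $\Phi_i:Q\to U_1$ with
$$F(x_i,\Phi_i(x))=\mu X_i(x).$$
Approximate them in $C^1$ by computed maps $\tilde\Phi_i$, using Proposition 2.

Let $k$ uninformed agents supply the inputs, and let agent $i$ listen to the output $\tilde\Phi_i$ with a small weight $\nu$. Set all dampings to $1$. Scale down the other weights and the preference strengths until every $d_i\le\eta$. This preserves the equilibria and positive stiffnesses of the circuits.

The network is rooted. Every circuit follower has a chain to an anchor or an input. Every input listens to an output, and every output has a chain to an anchor because of the halving stages.

**Step 3: The slow manifold.** At $\nu=0$, put the inputs at rest at any $x\in Q$, and the other agents at their corresponding equilibria. These states form a compact manifold of equilibria.

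The normal linearization is block triangular. Its diagonal blocks are $-I$, for the input velocities, and damped oscillators with positive definite stiffness. The manifold is therefore normally attracting.

Fenichel's theorem [16] states that such a manifold persists for small $\nu$ as a locally invariant, normally attracting manifold, with any prescribed finite smoothness in the point and in $\nu$. We take it within the invariant set where the leaders are at rest at their preferences. Substitution in (1) gives the reduced equation
$$\dot x_i=\nu\big[F(x_i,\tilde\Phi_i(x))+O(\nu)\big],$$
with the error measured in $C^1$.

Choose the approximations first, and then $\nu$. In the time $\mu\nu t$, this field is as close to $X$ as required. It points inward on the boundary of the original ball, which gives forward invariance. All uninformed headings remain in $\Omega$. $\square$

### Proof of Theorem 3

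Suppose that $g(a)+g(b)\le0$ and $a+b<\Delta_c$. A follower balanced between two fixed leaders at these distances is then an equilibrium that is not exponentially stable. This contradicts Theorem 1, so $\Delta_c\le\Delta_1$.

**(a)** Take $h=(x\cdot o)|p|$. For the sine law,
$$\nabla_xF=-(x\cdot y)I,\qquad F\cdot o=y\cdot o-(x\cdot y)(x\cdot o).$$
Thus $K=(y\cdot o)|p|$. By (3), $\partial_yF$ has norm at most $1$, so $J\le K$. This is a gauge on every cap of radius less than $\pi/2$.

**(b)** Since $f''(0)=0$, log-concavity makes $f'$ nonincreasing on $[0,\delta_0)$. For $0\le u\le a$, $t\ge0$ and $a+t<\delta_0$, it also gives $f'(u)f'(a+t)\le f'(a)f'(u+t)$. Integrating in $u$,
$$f(a)f'(a+t)\le f'(a)\big(f(a+t)-f(t)\big).\tag{7}$$

Let $L=\Delta_1/2\le\delta_0$, and define $\psi(x)=f(L-|x|)$ on $(-L,L)$. This function is positive and concave. We verify (2) for $x\ne0$. By symmetry, assume that $x<0$, and put $s=L+x$. Then $\psi(x)=f(s)$ and $\psi'(x)=f'(s)>0$.

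*Case $y=x-a$ with $0<a<s$.* Inequality (2) is (7) with $t=s-a$.

*Case $y=x+b$ with $0\le b\le\delta_0$.* Concavity of $\psi$, and of $f$ on $[0,\delta_0]$, gives
$$f'(b)\big(\psi(y)-\psi(x)\big)\le bf'(b)\psi'(x)\le f(b)\psi'(x).$$

*Case $y=x+b$ with $b>\delta_0$.* Here $y>0$. Put $t=L-y$, so that $\psi(y)=f(t)$ and $s+t=\Delta_1-b<\delta_0$. The definition of $\Delta_1$ and continuity give $|g(b)|\le g(s+t)$. By (7) and $f'(s+t)\le f'(s)$,
$$f'(s+t)\big(f(s)+f(t)\big)\le f'(s)f(s+t).$$
Hence $|g(b)|\big(f(s)+f(t)\big)\le f'(s)$, which is (2).

Inequality (2) is linear and translation invariant, and $\psi$ is Lipschitz. Mollification therefore gives a gauge on every smaller arc. Thus $\Delta_c\ge\Delta_1$.

**(c)** Put $c=(\sqrt{1+4\beta^2}-1)/(2\beta)\in(0,1)$. Then
$$f'(\rho)=\beta\,e^{\beta(\cos\rho-1)}(\cos\rho-c)(\cos\rho+1/c).$$
So $\delta_0=\arccos c<\pi/2$. Each factor is log-concave on $[0,\delta_0)$, and $f'<0$ beyond $\delta_0$. Part (b) applies.

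Finally,
$$g(a)+g(b)=\frac{\sin(a+b)}{\sin a\sin b}-\beta(\sin a+\sin b).$$
For fixed $a+b<\pi$, this is smallest at $a=b$. Hence $\Delta_1=2\delta_0$. $\square$

### Proof of Corollary 1

Fix $\Delta'<\pi$. By Theorems 1 and 3(a), every option separation in $[0,\Delta']$ gives exactly one equilibrium in $B_{\Delta'/2}$, and it is nondegenerate. Compactness and uniqueness make it continuous in the separation. It equals consensus at separation zero, so it is the compromise branch.

If the options lie in no closed half circle, consecutive options are less than $\pi$ apart. Step 1 of the proof of Theorem 2 then builds anchors anywhere, so we may take $\Omega$ to be the whole circle. Step 2 of Proposition 1 supplies all small gains.

A follower at $o$ that listens to an input at $o$ with weight $1$, and to the antipodal anchor with weight $1/2$, has stiffness $1/2$ and gain $2$. Hence all linear gains occur. The proofs of Proposition 2 and Theorem 2 now apply unchanged. $\square$
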